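\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Dd}{\mathcal{D}}
\renewcommand{\a}{\alpha}
\newcommand{\g}{\gamma}
\newcommand{\dd}{\,\mathrm{d}}

\title{Identifiability of nonlinear fractional equations on the torus\\ from one localized disturbance}
\author{Claude}
\date{Autonomous unpublished manuscript}

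\begin{document}
\maketitle

\begin{abstract}
We ask whether one solution determines a fractional governing equation when the operator, the nonlinearity, and the input are all unknown. We consider smooth solutions of scalar equations $u_t+\Bb u=F+g$ on a torus of any dimension. Here $\Bb$ is a finite linear combination of fractional Laplacians of orders in $(0,1)$, and $F$ is a real-analytic function of $t$, $u$, and finitely many spatial derivatives of $u$. A uniform state is disturbed inside a ball, through the initial condition or through a source $g$ that does not vanish to infinite order at $t=0$. The solution is observed exactly on an arbitrarily small space-time window that starts at $t=0$ and lies outside the ball. We prove that this observation determines $\Bb$, $F$, the initial condition, and the source during the observation time, unless $\Bb$ is a multiple of $(-\Delta)^{1/2}$. For these exceptional operators the statement fails in every dimension. No genericity, sparsity, or finite library is assumed. The proof rests on a nonlinear entanglement principle, which turns linear independence of fractional tails into algebraic independence. For a single order other than $1/2$ and a localized initial condition, we deduce that the parameterized SINDy problem on sufficiently dense exact samples is globally well posed for every linearly independent analytic library that contains the true equation.
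\end{abstract}

\section{Introduction}\label{sec:intro}

An equation learned from data can be trusted only if the data exclude the alternatives. This is not automatic, even without noise. A soliton of the Korteweg--de Vries equation also solves a transport equation, and no regression on that solution can tell the two apart \cite{rudy}. The Sparse Identification of Nonlinear Dynamics (SINDy) framework \cite{brunton} limits the ambiguity by fixing a finite library of candidate terms and preferring models that use few of them.

Wendels and Kutz \cite{wk} extend this framework to equations $\Bb_\a(u)=\sum_{i=1}^p\xi^i\Aa^i(u)$ whose operator contains an unknown parameter, such as the order of a fractional Laplacian. Their parameterized SINDy (pSINDy) problem is
\begin{align}\label{eq:psindy}
\min_{\a,\,\xi}\ \|A\xi-b_\a\|_2^2+\lambda^2\|\xi\|_0,
\end{align}
where $A$ and $b_\a$ collect samples of the library terms and of $\Bb_\a(u)$. Their convergence theory assumes that $A$ has full column rank, together with uniqueness or nondegeneracy of a minimizer in $\a$. Their experiments show that recovery depends on the initial conditions and on the library, and that a library can offer a competing representation at an incorrect order. This leaves a prior question open. Which data determine the order and the equation, however large the library is?

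Several works address such questions. Scholl et al.\ \cite{scholl} reduce uniqueness of a differential equation to the absence of relations among the derivatives of its solution. For analytic right-hand sides in $d$ space dimensions, their Jacobian criterion verifies this when there are at most $d+1$ arguments. Shumaylov et al.\ \cite{shumaylov} identify chaos as a mechanism that makes analytic ordinary differential equations discoverable from one trajectory. For finite dictionaries, Boull\'e et al.\ \cite{boulle} prove a zero-one law for the inputs that identify a system in one experiment. For fractional models, there is a diagnostic for local identifiability of the order \cite{thanasutives}, and there are single-trajectory error bounds for linear systems in discrete time \cite{zhang}.

A second line of work comes from the fractional Calder\'on problem \cite{gsu}. One known exterior input determines the potential in a linear equation of known order \cite{grsu}, and Lin and Liu \cite{linliu26} also recover fractional orders of linear elliptic operators from one exterior datum. Semilinear terms have been recovered from the exterior Dirichlet-to-Neumann map \cite{lailin}, or from a number of measurements that grows with the number of unknown coefficients \cite{linliu23}. Passive measurements, for which the input is unknown, are treated in \cite{passive} for linear local equations in one dimension. These results allow coefficients that vary in space, which we do not. The closest predecessor of our method is the entanglement principle of Feizmohammadi, Krupchyk, and Uhlmann \cite{fku}, which excludes linear relations among fractional Laplacians of functions that vanish on a common open set.

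In this work, we study equations
\begin{align}\label{eq:main}
u_t+\Bb u=F(t,u,\nabla u,\dots,\nabla^ru)+g,\qquad \Bb=\sum_{j=1}^m\kappa_j(-\Delta)^{\a_j},
\end{align}
on the torus, with $F$ real-analytic and $\a_j\in(0,1)$. The solution is smooth and starts from a uniform state that is disturbed inside a ball, to finite order in time. Our main result, Theorem \ref{thm:main}, concerns its exact values on an arbitrarily small window outside the ball, starting at $t=0$. These values determine the number of orders, the orders, their weights, the whole function $F$, and the disturbance during the observation time. The only exception occurs when $\Bb$ is a multiple of $(-\Delta)^{1/2}$, and Example \ref{ex:half} shows that this exception is necessary. The theorem holds for every such disturbance, and it requires no prior bound on $m$, on $r$, or on the number of terms in $F$.

The mechanism is the tail that a fractional Laplacian creates instantly outside the ball. On the torus, this tail is a sum over infinitely many periodic copies of the ball. Analytic continuation around one copy multiplies its contribution by $e^{4\pi i\a}$ and leaves the others unchanged. A polynomial relation among tails has to survive all these changes, which forces it to be linear (Theorem \ref{thm:nonlinear}). This is a nonlinear counterpart of the principle in \cite{fku}, and a differential transcendence result in the tradition of H\"older \cite{holder}. In one dimension, the monodromy involved is the familiar one of Hurwitz and Lerch zeta functions \cite{lagarias}. We pass from polynomial to analytic relations through the lowest-order Taylor term, as in Osgood's classical example \cite{osgood}.

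The remainder is organized as follows. Section \ref{sec:prelim} fixes the setting and recalls properties of the fractional Laplacian. Section \ref{sec:tails} proves the algebraic independence of tails. Section \ref{sec:ident} proves the main theorem and examines its assumptions. Section \ref{sec:conseq} derives consequences for pSINDy, for implicit local models, and for spatially varying orders. Section \ref{sec:discussion} discusses what remains open.

\textbf{Notation and conventions.} Let $\TT^d=(\RR/2\pi\ZZ)^d$ with $d\geq1$. We fix a closed ball $K$ of radius $R<\pi$ centered at the origin and set $\Omega:=\TT^d\setminus K$, which is connected. We write $\Dd$ for the smooth functions supported in $K$, viewed on $\TT^d$ or on $\RR^d$, and $\widehat\psi$ for the Fourier transform on $\RR^d$. For $\psi\in\Dd$ this transform is entire, so every nonzero differential operator with constant coefficients is injective on $\Dd$. We write $Ju:=(\partial_x^\beta u)_{|\beta|\leq r}$, and $f_1\equiv f_2$ means that $f_1-f_2$ is constant on $\Omega$. Analytic means real-analytic.

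\section{Preliminaries}\label{sec:prelim}

\subsection{Equations and observations}

\textbf{Models.} In equation \eqref{eq:main}, $m\geq0$, the orders $\a_j\in(0,1)$ are distinct, and the weights $\kappa_j$ are real and nonzero. The function $F$ is analytic on the whole space of its arguments, and it includes any terms of integer order. Examples are the fractional heat, Burgers, Fisher--KPP, and Allen--Cahn equations. We call $\Bb$ \emph{nonexceptional} if $\a_j\neq1/2$ for at least one $j$, that is, if $\Bb$ is not a real multiple of $(-\Delta)^{1/2}$.

\begin{assumption}\label{ass:loc}
The real functions $u,g\in C^\infty([0,T]\times\TT^d)$ satisfy \eqref{eq:main}, the initial condition $u(0,\cdot)$ is constant on $\Omega$, and $g$ vanishes on $[0,T]\times\Omega$.
\end{assumption}

\begin{assumption}\label{ass:active}
Either $u(0,\cdot)$ is not constant on $\TT^d$, or $\partial_t^ng(0,\cdot)\neq0$ for some $n\geq0$.
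\end{assumption}

Since $g$ is arbitrary inside $K$, the equation constrains $u$ only outside the ball. We do not assume that it is well posed. A \emph{window} is a set $(0,\tau)\times U$ with $0<\tau\leq T$ and $U\subseteq\Omega$ open and nonempty.

\textbf{Taylor coefficients.} Let $f_n$ denote the coefficient of $t^n$ in the Taylor series of $f$ at $t=0$, and let $[F]_n$ denote that of $F(t,Ju)$. These series are used only formally. Equation \eqref{eq:main} gives
\begin{align}\label{eq:rec}
(n+1)u_{n+1}=-\Bb u_n+[F]_n+g_n,\qquad g_n\in\Dd.
\end{align}
Because $Ju_0$ is constant on $\Omega$, the restriction of $[F]_n$ to $\Omega$ is a polynomial in $Ju_1,\dots,Ju_n$ with constant coefficients. Under Assumptions \ref{ass:loc} and \ref{ass:active}, recursion \eqref{eq:rec} shows that there is a first index $\nu\geq0$ for which $u_\nu$ is not constant on $\TT^d$, and that
\begin{align}\label{eq:onset}
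u_\nu=\text{constant}+\phi,\qquad \phi\in\Dd\setminus\{0\}.
\end{align}
We call $\nu$ the \emph{onset index}. On $\Omega$, the Taylor series of $u$ therefore has the form
\begin{align}\label{eq:split}
u=\bar u(t)+t^{\nu+1}v,\qquad v=u_{\nu+1}+tu_{\nu+2}+\cdots,
\end{align}
where $\bar u$ is a polynomial in $t$ alone.

\subsection{The fractional Laplacian on the torus}

For $\g>0$, the operator $(-\Delta)^\g$ multiplies the $k$th Fourier coefficient by $|k|^{2\g}$. For $\g\in(0,1)$ and smooth periodic $f$, it has the representation \cite{roncal}
\begin{align}\label{eq:integral}
(-\Delta)^\g f(x)=\frac{c_\g}{2}\int_{\RR^d}\frac{f(x+y)+f(x-y)-2f(x)}{|y|^{d+2\g}}\dd y,\qquad c_\g:=\frac{4^\g\,\Gamma(d/2+\g)}{\pi^{d/2}\,\Gamma(-\g)}\neq0.
\end{align}
In particular, for $\psi\in\Dd$ and $x\in\widetilde\Omega:=\RR^d\setminus(K+2\pi\ZZ^d)$,
\begin{align}\label{eq:images}
(-\Delta)^\g\psi(x)=\sum_{k\in\ZZ^d}V_\g\psi(x-2\pi k),\qquad V_\g\psi(x):=c_\g\int_K\frac{\psi(y)}{|x-y|^{d+2\g}}\dd y.
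\end{align}
We use two known properties. The first is standard, and Appendix \ref{ap:analytic} contains a short proof.

\begin{lemma}\label{lem:analytic}
Let $\g\in(0,1)$. If $f\in C^\infty(\TT^d)$ is analytic on $\Omega$, then so is $(-\Delta)^\g f$.
\end{lemma}

\begin{proposition}[Entanglement principle \cite{fku}]\label{prop:fku}
Let $\g_1,\dots,\g_n\in(0,1)$ be distinct, and let $f_1,\dots,f_n\in C^\infty(\TT^d)$. If $f_1,\dots,f_n$ and $\sum_j(-\Delta)^{\g_j}f_j$ vanish on a common nonempty open set, then every $f_j$ is zero.
\end{proposition}

The result in \cite{fku} covers closed connected Riemannian manifolds of dimension at least two. The case $d=1$ follows by regarding functions on $\TT$ as functions on $\TT^2$.

\section{Algebraic independence of fractional tails}\label{sec:tails}

A \emph{tail} is the restriction to $\Omega$ of a finite sum
\begin{align}\label{eq:tail}
h=c+\sum_{\g\in(0,1)}(-\Delta)^\g\psi_\g,\qquad c\in\CC,\quad\psi_\g\in\Dd,
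\end{align}
where the \emph{components} $\psi_\g$ may be complex-valued. Tails are analytic and form a vector space that is closed under differentiation. For $\psi\in\Dd$ and any $\g>0$, the restriction of $(-\Delta)^\g\psi$ is a tail, because integer powers of $-\Delta$ preserve $\Dd$.

\subsection{Linear relations}

\begin{lemma}\label{lem:linear}
\begin{itemize}
\item[(a)] If a tail is constant on a nonempty open subset of $\Omega$, all its components vanish. In particular, the components of a tail are unique.
\item[(b)] If $\Bb$ is nonexceptional and $\Bb^2\varphi+\Bb\psi\equiv0$ with $\varphi,\psi\in\Dd$, then $\varphi=0$.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), differentiate in $x_1$ and apply Proposition \ref{prop:fku}. This gives $\partial_1\psi_\g=0$, and hence $\psi_\g=0$.

For (b), set $\sigma_\ell(\omega):=\sum_j\kappa_je^{2\pi i\ell\a_j}|\omega|^{2\a_j}$ for $\ell=0,1,2$. Let $\psi_\g$ be the components of the tail $\Bb^2\varphi+\Bb\psi$. Grouping the exponents $\a_j+\a_{j'}$ and $\a_j$ by their fractional parts gives
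\begin{align*}
\sigma_\ell^2\,\widehat\varphi+\sigma_\ell\,\widehat\psi=\sum_\g e^{2\pi i\ell\g}|\omega|^{2\g}\,\widehat{\psi_\g}+\sum_{\a_j+\a_{j'}=1}\kappa_j\kappa_{j'}|\omega|^2\,\widehat\varphi.
\end{align*}
The first sum vanishes by (a), so the left-hand side does not depend on $\ell$. For an order $\a_j\neq1/2$, the numbers $1$, $e^{2\pi i\a_j}$, and $e^{4\pi i\a_j}$ are distinct. Each difference $\sigma_\ell-\sigma_{\ell'}$ with $\ell\neq\ell'$ is therefore a nontrivial combination of distinct powers of $|\omega|$, and it is nonzero for large $|\omega|$. For such $\omega$, the polynomial $z\mapsto z^2\widehat\varphi(\omega)+z\widehat\psi(\omega)$ takes the same value at three points. Thus $\widehat\varphi(\omega)=0$, and $\varphi=0$ since $\widehat\varphi$ is entire.
\end{proof}

We say that tails $h_1,\dots,h_n$ are \emph{independent} if every nontrivial complex linear combination of them has a nonzero component $\psi_\g$ with $\g\neq1/2$. For tails with $c=0$ and $\psi_{1/2}=0$, this is ordinary linear independence.

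\subsection{Continuation around the periodic copies}

For a tail \eqref{eq:tail} and a finite set $S\subset\ZZ^d$, define
\begin{align*}
Wh:=\sum_\g(e^{4\pi i\g}-1)V_\g\psi_\g,\qquad h^S(x):=h(x)+\sum_{k\in S}Wh(x-2\pi k),\quad x\in\widetilde\Omega.
\end{align*}
Thus $h^S$ arises by multiplying the terms with $k\in S$ in \eqref{eq:images} by $e^{4\pi i\g}$. We fix the point $x_0:=\pi e_1\in\widetilde\Omega$, where $e_1$ is the first coordinate vector.

\begin{lemma}\label{lem:monodromy}
Let $h_1,\dots,h_n$ be tails, and let $Q$ be a polynomial with $Q(h_1,\dots,h_n)=0$ on a nonempty open subset of $\Omega$. Then $Q(h_1^S,\dots,h_n^S)=0$ near $x_0$ for every finite $S\subset\ZZ^d$.
\end{lemma}

\begin{proof}
By analyticity and periodicity, the relation holds on $\widetilde\Omega$. The kernel in \eqref{eq:images} is a branch of $\rho(z,y)^{-d/2-\g}$, where $\rho(z,y):=\sum_{l=1}^d(z_l-y_l)^2$ and $y\in K+2\pi\ZZ^d$. Consider a closed loop in $\CC^d$, based in $\widetilde\Omega$, on which $\rho(z,y)\neq0$ for all such $y$. In a neighborhood of the loop we have $|\rho(z,y)|\geq c(1+|y|)^2$ for some $c>0$, by compactness for bounded $y$ and directly for large $y$. Since the exponent is real, the series \eqref{eq:images} converges uniformly there for any choice of branches, and it can be continued along the loop term by term. If $\rho(\cdot,y)$ has winding number $-2$ about zero for $y\in K+2\pi k$, the $k$th term is multiplied by $e^{4\pi i(d/2+\g)}=e^{4\pi i\g}$. If the winding number is zero, the term is unchanged. Polynomial relations persist under the continuation.

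Let $d=1$, so that $\rho=(z-y)^2$. Choose a loop in $\CC\setminus(K+2\pi\ZZ)$ based at $x_0$ that has winding number $-1$ about the intervals with $k\in S$ and zero about all others. Continuation along this loop proves the claim.

Let $d\geq2$, so that $\widetilde\Omega$ is connected. We show by induction on $|S|$ that the relation holds on all of $\widetilde\Omega$. Suppose that it holds for $S$, let $k\notin S$, and use the loop $z=2\pi k+\zeta e_1$ with $\zeta=\pi e^{-i\theta}$, $0\leq\theta\leq2\pi$. Writing $y-2\pi k=(y_1,y')$ gives
\begin{align*}
\rho(z,y)=(\zeta-\eta)(\zeta-\bar\eta),\qquad\eta:=y_1+i|y'|,\qquad|\eta|=|y-2\pi k|.
\end{align*}
On the $k$th ball $|\eta|\leq R<\pi$, and on every other ball $|\eta|\geq2\pi-R>\pi$. The winding number is thus $-2$ on the $k$th ball and zero on the others. Continuation gives the relation for $S\cup\{k\}$ near the base point of the loop, and hence on $\widetilde\Omega$ by analyticity.
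\end{proof}

The next lemma shows that distant copies supply enough different variations.

\begin{lemma}\label{lem:far}
Let $\psi_\g\in\Dd$ be given for finitely many $\g\in(0,1)$, not all zero, and let $x\in\widetilde\Omega$. Then $\sum_\g V_\g\psi_\g(x-2\pi k)\neq0$ for infinitely many $k\in\ZZ^d$.
\end{lemma}

\begin{proof}
Fix $\g$ with $\psi_\g\neq0$. Not all moments of $\psi_\g$ vanish, so there is a least $n=n_\g$ for which the homogeneous polynomial
\begin{align*}
\mu(\omega):=\frac1{n!}\int_K\psi_\g(y)\,\bigl((x-y)\cdot\omega\bigr)^n\dd y
\end{align*}
is nonzero. Taylor expansion of the kernel gives, as $|X|\to\infty$,
\begin{align}\label{eq:far}
V_\g\psi_\g(x+X)=E_\g(X)+O(|X|^{-d-2\g-n-1}),\qquad E_\g(X):=c_\g\,\mu(\partial)|X|^{-d-2\g}.
\end{align}
The function $E_\g$ is homogeneous of degree $-d-2\g-n$ and has parity $(-1)^n$. It is the restriction to $X\neq0$ of the distribution with Fourier transform $\mu(i\omega)|\omega|^{2\g}$. If $E_\g$ vanished, this transform would be a homogeneous polynomial of degree $n+2\g$ and parity $(-1)^n$, which is impossible for $0<2\g<2$. Hence $E_\g\neq0$.

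At most two values of $\g$ minimize $n_\g+2\g$. If there are two, the corresponding integers $n_\g$ differ by one, so the two functions $E_\g$ have opposite parities and cannot cancel. The sum of the leading terms is therefore nonzero on a nonempty open cone. This cone contains a ray through infinitely many points of $2\pi\ZZ^d$, along which the leading terms dominate.
\end{proof}

\subsection{Nonlinear relations}

\begin{theorem}[Nonlinear entanglement]\label{thm:nonlinear}
Let $h_1,\dots,h_n$ be independent tails, and let $P$ be a complex polynomial. If $P(h_1,\dots,h_n)$ agrees with a tail on a nonempty open subset of $\Omega$, then $\deg P\leq1$. In particular, $h_1,\dots,h_n$ are algebraically independent on every such set.
\end{theorem}

\begin{proof}
Suppose that $P(h_1,\dots,h_n)=h_0$ for a tail $h_0$, and that $D:=\deg P\geq2$. Set
\begin{align*}
a:=\bigl(h_j(x_0)\bigr)_{j=1}^n,\qquad v_k:=\bigl(Wh_j(x_0-2\pi k)\bigr)_{j=1}^n\in\CC^n.
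\end{align*}
Lemma \ref{lem:monodromy} gives, for every finite $S$,
\begin{align}\label{eq:cube}
P\Bigl(a+\sum_{k\in S}v_k\Bigr)=h_0(x_0)+\sum_{k\in S}Wh_0(x_0-2\pi k).
\end{align}
Let $\Pi$ be the symmetric $D$-linear form of the leading homogeneous part of $P$. Take distinct $k_1,\dots,k_D$, multiply \eqref{eq:cube} by $(-1)^{D-|S|}$, and sum over $S\subseteq\{k_1,\dots,k_D\}$. This $D$-fold difference annihilates the right-hand side because $D\geq2$, and it yields
\begin{align}\label{eq:polar}
D!\,\Pi(v_{k_1},\dots,v_{k_D})=0.
\end{align}

We claim that a linear form $v\mapsto\sum_jc_jv^j$ that vanishes on all but finitely many $v_k$ is zero. Indeed, its value at $v_k$ is $Wh(x_0-2\pi k)$ with $h=\sum_jc_jh_j$. By Lemma \ref{lem:far}, the components of $h$ satisfy $(e^{4\pi i\g}-1)\psi_\g=0$. They vanish for $\g\neq1/2$, and independence gives $c_j=0$ for all $j$.

For fixed distinct $k_1,\dots,k_{D-1}$, the claim lets us replace $v_{k_D}$ in \eqref{eq:polar} by an arbitrary vector. Repeating this in each remaining argument gives $\Pi=0$, a contradiction. Finally, if $P(h_1,\dots,h_n)=0$, then $P$ is affine by the first part, and independence together with Lemma \ref{lem:linear}(a) gives $P=0$.
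\end{proof}

For instance, let $\Bb$ be nonexceptional and $\phi\in\Dd\setminus\{0\}$. If $L\neq0$ is a differential operator with constant coefficients, then $L\Bb\phi$ has the nonzero components $\kappa_jL\phi$. The derivatives of $\Bb\phi$ are thus independent tails. By Theorem \ref{thm:nonlinear}, $\Bb\phi$ satisfies no nontrivial polynomial differential equation with constant coefficients on any open subset of $\Omega$.

\section{Identifiability from one window}\label{sec:ident}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Let $(\Bb,F,g,u)$ and $(\tilde\Bb,\tilde F,\tilde g,\tilde u)$ both satisfy Assumption \ref{ass:loc}. Suppose that the first also satisfies Assumption \ref{ass:active} and that $\Bb$ is not a multiple of $(-\Delta)^{1/2}$. If $u=\tilde u$ on a window $(0,\tau)\times U$, then
\begin{align*}
\tilde\Bb=\Bb,\qquad\tilde F=F,\qquad\text{and}\qquad\tilde u=u,\quad\tilde g=g\quad\text{on }[0,\tau]\times\TT^d.
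\end{align*}
\end{theorem}

The second model may have any number of orders, including none. If $F$ and $\tilde F$ involve different numbers of derivatives, we regard both as functions of the larger set.

\begin{proof}
\textbf{Step 1: comparison on $\Omega$.} By recursion \eqref{eq:rec}, Lemma \ref{lem:analytic}, and induction, all $u_n$ and $\tilde u_n$ are analytic on $\Omega$. They agree on $U$, and hence on $\Omega$. With $w:=u-\tilde u$ and $H:=F-\tilde F$, we obtain $w_n\in\Dd$ for all $n$. Subtracting the two equations gives the identity of formal series
\begin{align}\label{eq:diff}
\Bb u-\tilde\Bb\tilde u=H(t,Ju)\qquad\text{on }\Omega.
\end{align}

\textbf{Step 2: the first two tails.} Let $\nu$ and $\phi$ be as in \eqref{eq:onset}. By \eqref{eq:split}, we have $[F]_\nu\equiv0$ and $[F]_{\nu+1}\equiv L_Fu_{\nu+1}$ for a differential operator $L_F$ with constant coefficients. The same holds for $H$, with an operator $L_H$. Such operators commute with $\Bb$ and preserve $\Dd$. Recursion \eqref{eq:rec} therefore gives a constant $c$ and functions $\psi_1,\psi_2\in\Dd$ with
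\begin{align}\label{eq:two}
u_{\nu+1}=-\frac{\Bb\phi}{\nu+1}+c+\psi_1,\qquad u_{\nu+2}\equiv\frac{\Bb^2\phi}{(\nu+1)(\nu+2)}+\Bb\psi_2.
\end{align}
As observed after Theorem \ref{thm:nonlinear}, the entries of $Ju_{\nu+1}$ are independent tails.

\textbf{Step 3: the operator.} Put $\tilde\phi:=\phi-w_\nu\in\Dd$. The coefficient of $t^\nu$ in \eqref{eq:diff} gives $\Bb\phi\equiv\tilde\Bb\tilde\phi$. By Lemma \ref{lem:linear}(a), the two tails have the same components. Since $\phi\neq0$ and $\Bb\neq0$, the two operators have the same orders, and $\kappa_j\phi=\tilde\kappa_j\tilde\phi$ for all $j$. Hence $\tilde\Bb=s\Bb$ for some $s\neq0$, and the left-hand side of \eqref{eq:diff} equals $(1-s)\Bb u+s\Bb w$. The coefficient of $t^{\nu+1}$ now reads
\begin{align*}
(1-s)\Bb u_{\nu+1}+s\Bb w_{\nu+1}\equiv L_Hu_{\nu+1}.
\end{align*}
By \eqref{eq:two}, this has the form $(1-s)\Bb^2\phi+\Bb\psi\equiv0$ with $\psi\in\Dd$. Lemma \ref{lem:linear}(b) gives $s=1$.

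\textbf{Step 4: the nonlinearity.} Consider the Taylor series
\begin{align*}
H\bigl(t,J\bar u(t)+Y\bigr)=\sum_{j,l\geq0}t^jH_{jl}(Y),
\end{align*}
where $H_{jl}$ is a homogeneous polynomial of degree $l$. Let $P_n$ be the sum of the $H_{jl}$ with $l\geq1$ and $j+l(\nu+1)=n$. The summands have distinct degrees, so $P_n=0$ only if all of them vanish. By \eqref{eq:split} and Step 3, identity \eqref{eq:diff} becomes
\begin{align}\label{eq:graded}
\sum_nt^n\,\Bb w_n=\sum_nt^nH_{n0}+\sum_nt^nP_n\bigl(Ju_{\nu+1}+tJu_{\nu+2}+\cdots\bigr)\qquad\text{on }\Omega.
\end{align}

Suppose that some $P_n$ is nonzero, and take the least such $n$. The coefficient of $t^n$ gives $P_n(Ju_{\nu+1})\equiv\Bb w_n$. The right-hand side is a tail because $w_n\in\Dd$. By Theorem \ref{thm:nonlinear}, $P_n$ is linear, say $P_n(Jf)=Lf$ with $L\neq0$. The coefficient of $t^{n+1}$ then gives
\begin{align}\label{eq:next}
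Lu_{\nu+2}+P_{n+1}(Ju_{\nu+1})\equiv\Bb w_{n+1}.
\end{align}
Here $Lu_{\nu+2}$ is a tail by \eqref{eq:two}, so Theorem \ref{thm:nonlinear} shows that $P_{n+1}$ is linear as well. Substituting \eqref{eq:two} into \eqref{eq:next} leaves $\Bb^2L\phi+\Bb\psi\equiv0$ for some $\psi\in\Dd$. Lemma \ref{lem:linear}(b) gives $L\phi=0$, which contradicts $L\neq0$ and $\phi\neq0$.

Thus all $P_n$ vanish, and \eqref{eq:graded} reduces to $\Bb w_n=H_{n0}$ on $\Omega$. Lemma \ref{lem:linear}(a) gives $w_n=0$, and so $H_{n0}=0$. The analytic function $H(t,J\bar u(t)+Y)$ has a vanishing Taylor series at $(t,Y)=(0,0)$. Hence $H=0$.

\textbf{Step 5: the solution and the source.} For each $t\in(0,\tau)$, the two equations now give $w(t,\cdot)=0$ and $\Bb w(t,\cdot)=0$ on $U$. Proposition \ref{prop:fku} with $f_j=\kappa_jw(t,\cdot)$ shows that $w(t,\cdot)=0$ on $\TT^d$. By continuity this holds for $t\in[0,\tau]$, and equation \eqref{eq:main} then gives $g=\tilde g$.
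\end{proof}

\begin{remark}
If $F$ and $\tilde F$ are only smooth, Steps 1--4 still show that the operators agree, that the initial conditions agree, and that $F$ and $\tilde F$ have the same Taylor series at the background state. If both solutions are analytic in time for $t>0$, the window in Theorem \ref{thm:main} may start at any time, since the agreement extends back to $t=0$.
\end{remark}

\subsection{Necessity of the assumptions}

The first example shows that the condition on $\Bb$ is sharp in every dimension.

\begin{example}\label{ex:half}
Let $\Bb=\kappa(-\Delta)^{1/2}$ with $\kappa\in\RR$, and let $\phi\in\Dd\setminus\{0\}$ be real. For each $s\neq0$, the function $u^s:=\phi/s-t\Bb\phi$ solves
\begin{align*}
u^s_t+s\Bb u^s=st\kappa^2\Delta\phi
\end{align*}
and satisfies Assumptions \ref{ass:loc} and \ref{ass:active}. All these solutions coincide on $[0,T]\times\Omega$. Their initial conditions differ, and so do their operators when $\kappa\neq0$. \hfill$\blacksquare$
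\end{example}

In one dimension, the failure at order $1/2$ persists when there is no source and the whole solution is observed.

\begin{example}\label{ex:bump}
Let $d=1$, and let $\phi(x)=\exp(-1/\cos x)$ for $|x|<\pi/2$, extended by zero. The solution of $u_t+(-\Delta)^{1/2}u=0$ with initial condition $\phi$ is $u=\Phi(z)+\overline{\Phi(z)}$, where $z=e^{ix-t}$ and $\Phi$ is holomorphic in the unit disk and smooth up to its boundary. The operator $M=\cos^2x\,\partial_x+\sin x$ annihilates $\phi$, so $M\Phi=-M\overline\Phi$ on the unit circle. The two sides have frequencies at least $-2$ and at most $2$, respectively. Hence $M\Phi$ is a Laurent polynomial, and $\Phi'$ is a rational function of $z$ and $\Phi$.

All spatial derivatives of $u$ are therefore rational in the four functions $z,\bar z,\Phi,\overline\Phi$. Consequently, the five functions $u,\partial_xu,\dots,\partial_x^4u$ satisfy a nonzero real polynomial relation $P$. The same solution fits both $F=0$ and $F=P$. \hfill$\blacksquare$
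\end{example}

\begin{remark}
The other restrictions cannot simply be dropped either. Without localization, $e^{-t}\cos x_1$ solves the fractional heat equation of every order. On $\RR^d$ with $d\geq2$, where there are no periodic copies, a radial disturbance gives a solution with $\partial_1u\,\partial_2\Delta u=\partial_2u\,\partial_1\Delta u$. Finally, a function $F$ that is only smooth can be altered away from the values attained by $(t,Ju)$.
\end{remark}

\section{Consequences for equation discovery}\label{sec:conseq}

\subsection{Global well-posedness of pSINDy}

Let $u$ satisfy Assumption \ref{ass:loc} with $g=0$, a nonconstant initial condition, and
\begin{align}\label{eq:single}
u_t+\kappa(-\Delta)^{\a_*}u=F(Ju),\qquad\kappa\neq0,\quad\a_*\in(0,1)\setminus\{1/2\}.
\end{align}
As in \cite{wk}, the time derivative is placed in the library. Thus $\Aa^1(u)=u_t$ and $\Aa^i(u)=\theta^i(Ju)$ for $i=2,\dots,p$, where the $\theta^i$ are linearly independent analytic functions whose span contains $F$. Let $\xi_*$ be the true coefficient vector and $S_*$ its support. The columns of $A$ and the vector $b_\a$ consist of exact values of $\Aa^i(u)$ and $(-\Delta)^\a u$ at finitely many sample points.

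\begin{theorem}\label{thm:psindy}
In this setting, fix a window and a compact interval $I\subset(0,1)$ containing $\a_*$. There are $\delta,c>0$ such that, whenever every point of the window lies within distance $\delta$ of a sample point,
\begin{align}\label{eq:coercive}
\|A\xi-b_\a\|_2\geq c\,\bigl(|\a-\a_*|+\|\xi-\xi_*\|_2\bigr)\qquad\text{for all }\a\in I,\ \xi\in\RR^p.
\end{align}
In particular, $A$ has full column rank. If $0<\lambda\sqrt p<c\min_{i\in S_*}|\xi_*^i|$, then $(\a_*,\xi_*)$ is the unique global minimizer of \eqref{eq:psindy} on $I\times\RR^p$.
\end{theorem}

\begin{proof}
Let $q_\a:=\bigl((-\Delta)^\a u-(-\Delta)^{\a_*}u\bigr)/(\a-\a_*)$, extended to $\a=\a_*$ as the derivative in $\a$. We claim that $q_\a,\Aa^1(u),\dots,\Aa^p(u)$ are linearly independent on the window for each $\a\in I$. Suppose that $aq_\a+\sum_i\zeta^i\Aa^i(u)=0$ there. Letting $t\to0$ shows that
\begin{align}\label{eq:t0}
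a\,q_\a(0,\cdot)-\zeta^1\kappa(-\Delta)^{\a_*}\phi\quad\text{is constant on }U.
\end{align}
For $\a\neq\a_*$, Lemma \ref{lem:linear}(a) gives $a=\zeta^1=0$.

For $\a=\a_*$, the function $q_\a(0,\cdot)$ is the derivative in $\g$ of the series \eqref{eq:images}. Its kernel has an additional logarithmic factor, which affects neither analyticity nor the convergence in the proof of Lemma \ref{lem:monodromy}. Continuing \eqref{eq:t0} around the $k$th ball and subtracting the original relation gives
\begin{align*}
\Bigl[a(e^{4\pi i\g}-1)\,\partial_\g V_\g\phi+a'\,V_\g\phi\Bigr]_{\g=\a_*}(x_0-2\pi k)=0\qquad\text{for all }k,
\end{align*}
with a constant $a'$ independent of $k$. The expansion that led to \eqref{eq:far} also gives
\begin{align*}
\partial_\g V_\g\phi(x_0+X)=-2E_\g(X)\log|X|+O(|X|^{-d-2\g-n}).
\end{align*}
The logarithmic term dominates along a lattice ray on which $E_\g\neq0$. Since $\a_*\neq1/2$, we get $a=0$, and Lemma \ref{lem:linear}(a) gives $\zeta^1=0$.

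In both cases, $\Theta:=\sum_{i\geq2}\zeta^i\theta^i$ satisfies $\Theta(Ju)=0$ on the window. If $\Theta\neq0$, its lowest nonzero homogeneous Taylor term $P$ at the constant vector $Ju_0|_\Omega$ satisfies $P(Ju_1)=0$ on $U$. This contradicts Theorem \ref{thm:nonlinear} and proves the claim.

The function $aq_\a+\sum_i\zeta^i\Aa^i(u)$ is jointly continuous in $(\a,a,\zeta,t,x)$. By compactness, the supremum of its modulus over the window is at least some $2c>0$, uniformly for $\a\in I$ and $|a|+\|\zeta\|_2=1$. By uniform continuity, its modulus is at least $c$ at some sample point once $\delta$ is small. Taking $\zeta=\xi-\xi_*$ and $a=\a_*-\a$ and using homogeneity gives \eqref{eq:coercive}.

Finally, the objective \eqref{eq:psindy} equals $\lambda^2|S_*|$ at $(\a_*,\xi_*)$. Any other point whose support contains $S_*$ has a larger value. At all remaining points $\|\xi-\xi_*\|_2\geq\min_{i\in S_*}|\xi_*^i|$, so the misfit alone exceeds $\lambda^2p$.
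\end{proof}

Inequality \eqref{eq:coercive} supplies the rank, uniqueness, and curvature conditions used in \cite{wk} on every support containing $S_*$. On such a support, the reduced objective vanishes at $\a_*$ and is at least $c^2|\a-\a_*|^2$ throughout $I$. Further solutions of \eqref{eq:single} only add rows to the system. One localized initial condition in the training set is therefore enough, whatever the others are.

\subsection{Implicit local models}

Theorem \ref{thm:main} excludes local models that are solved for $u_t$. Implicit variants of SINDy \cite{kaheman} search over general polynomial relations, and the next result treats these.

\begin{theorem}\label{thm:implicit}
Let Assumptions \ref{ass:loc} and \ref{ass:active} hold with $\Bb=\kappa(-\Delta)^\a$, $\kappa\neq0$, and onset index $\nu$. Let $q\geq0$ be an integer such that $2j\a\notin\ZZ$ for $1\leq j\leq q+1$. Suppose that $q\leq\nu+2$ or that $F$ is affine in $Ju$. Then no nonzero polynomial in $t$ and the derivatives $\partial_t^j\partial_x^\beta u$ with $j\leq q$ vanishes on a window.
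\end{theorem}

\begin{proof}
By \eqref{eq:split}, the restriction of $[F]_n$ to $\Omega$ is affine in $Ju_{\nu+1},\dots,Ju_n$ for $n<2\nu+2$. For $n=2\nu+2$ it contains in addition a quadratic polynomial in $Ju_{\nu+1}$. Induction on \eqref{eq:rec} therefore gives
\begin{align}\label{eq:tower}
u_{\nu+l}\equiv h_l:=\sum_{j=1}^l\Bb^j\psi_{lj},\qquad\psi_{lj}\in\Dd,\qquad1\leq l\leq\nu+2,
\end{align}
where $\psi_{ll}$ is a nonzero multiple of $\phi$. For $l=\nu+3$, the same formula holds up to a polynomial in $Ju_{\nu+1}$. If $F$ is affine, \eqref{eq:tower} holds for all $l$.

The spatial derivatives of $h_1,\dots,h_{q+1}$ are independent tails. To see this, consider $\sum_{j\leq l}L_jh_j$ with $l\leq q+1$, constant-coefficient operators $L_j$, and $L_l\neq0$. The fractional parts of $\a,\dots,(q+1)\a$ are distinct and differ from $0$ and $1/2$. The component at the fractional part of $l\a$ is thus $\kappa^l(-\Delta)^{\lfloor l\a\rfloor}L_l\psi_{ll}\neq0$. By Theorem \ref{thm:nonlinear}, the derivatives of the $h_l$ are algebraically independent on $U$. The derivatives of $u_{\nu+1},\dots,u_{\nu+q+1}$ arise from them by an invertible triangular polynomial substitution, so they are algebraically independent too.

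Suppose now that a nonzero polynomial as in the statement vanishes on the window. Substituting $u=\bar u(t)+t^{\nu+1}v$ is an affine change of its variables that is invertible over $\RR(t)$. We obtain a nonzero polynomial relation between $t$ and the formal series $\partial_t^j\partial_x^\beta v$ with $j\leq q$. Divide this polynomial by the largest possible power of $t$ and set $t=0$. Since $\partial_t^jv|_{t=0}=j!\,u_{\nu+1+j}$, the result contradicts the algebraic independence just proved.
\end{proof}

For irrational $\a$, such a solution thus satisfies no local polynomial equation of order at most two in time with coefficients independent of $x$. For the fractional heat equation, this holds for every order in time. The latter statement fails at each rational order $\a=a/b$, where the unforced equation implies $(-\partial_t)^bu=\kappa^b(-\Delta)^au$.

\subsection{Spatially varying orders}

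Wendels and Kutz \cite{wk} propose to learn an order with one parameter per grid point. We represent such an order by its trigonometric interpolant and set $\Bb f(x):=\kappa\,[(-\Delta)^\g f](x)\big|_{\g=\a(x)}$.

\begin{theorem}\label{thm:variable}
Consider two operators of this form, with nonzero constants $\kappa,\tilde\kappa$ and trigonometric polynomials $\a,\tilde\a:\TT^d\to(0,1)$ of arbitrary degrees. Let $u$ and $\tilde u$ satisfy Assumption \ref{ass:loc} for these operators, with possibly different nonlinearities and sources, and let $u$ satisfy Assumption \ref{ass:active}. If $u=\tilde u$ on a window, then $\a=\tilde\a$.
\end{theorem}

\begin{proof}
Let $\nu$ be the first index for which $u_\nu$ or $\tilde u_\nu$ is not constant. Up to constants, these are functions $\phi,\tilde\phi\in\Dd$, not both zero. By \eqref{eq:rec}, the function $\Bb\phi-\tilde\Bb\tilde\phi$ is constant on $U$. It is analytic on $\Omega$ by \eqref{eq:images}, and hence constant there.

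We continue this relation along the loops of Lemma \ref{lem:monodromy}. The exponent $\a(z)$ is entire, but its real part need not stay positive, so the distant terms require care. For $z$ in a bounded set and large $|k|$, expand $\rho(z,y+2\pi k)^{-d/2-\g}$ about $|2\pi k|^{-d-2\g}$ to finite order by the binomial theorem. The sum over these $k$ becomes a finite combination of Epstein series $\sum_kk^\beta|k|^{-d-2\g-2j}$, plus a remainder that converges in as large a half-plane of $\g$ as we wish. The Epstein series are meromorphic in $\g\in\CC$ \cite[Chapter I]{siegel}, and so is $c_\g$. With $\g=\a(z)$, the distant terms thus sum to a single-valued meromorphic function on a ball containing the loop. The finitely many other terms are continued as before. For all $k$ and all real $x$ near $x_0$, we conclude that
\begin{align*}
\kappa\bigl(e^{4\pi i\a(x)}-1\bigr)V_{\a(x)}\phi(x-2\pi k)=\tilde\kappa\bigl(e^{4\pi i\tilde\a(x)}-1\bigr)V_{\tilde\a(x)}\tilde\phi(x-2\pi k).
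\end{align*}

Suppose that $\a\neq\tilde\a$. Choose $x$ near $x_0$ such that $\a(x)\neq\tilde\a(x)$ and such that neither value is $1/2$, unless the corresponding function is identically $1/2$. By Lemma \ref{lem:far}, each of $\phi,\tilde\phi$ vanishes unless its order is identically $1/2$. So exactly one of them is nonzero, and its half-Laplacian is constant on $\Omega$. This contradicts Lemma \ref{lem:linear}(a).
\end{proof}

\section{Discussion}\label{sec:discussion}

We showed that one localized disturbance with finite onset index, observed on any window outside the ball that contains it, determines an analytic fractional equation on the torus. This holds for all such disturbances exactly when the operator is not a multiple of the half-Laplacian. Neither sparsity nor chaotic dynamics is needed. The required variety in the data comes from the periodic copies of the disturbance, all of which are felt at once. The order $1/2$ is special for two reasons. Its kernel is unchanged by our loops, and its square is a local operator.

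Theorem \ref{thm:main} is a uniqueness result for exact data. Its proof uses analytic continuation and gives no stability estimate, and we expect reconstruction from a small remote window to be severely ill-conditioned. Theorem \ref{thm:psindy} gives a Lipschitz bound for a fixed finite library, but evaluating $b_\a$ there requires the solution on the whole torus, and the constant is not explicit. Quantifying how this constant depends on the library would connect these results to the noise levels observed in \cite{wk}.

Several cases are not covered. We do not treat initial conditions that are not localized, such as the sinusoids and the Gaussian used in \cite{wk}, nor systems, nor nonlinearities that depend on $x$. For spatially varying orders, we identify the order but not the nonlinearity. For nonlinear equations of irrational order, we expect Theorem \ref{thm:implicit} to hold for every order in time, but we have not proved this. It would require continuing iterated tails such as $\Bb\bigl((\Bb\phi)^2\bigr)$.

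\appendix

\section{Preservation of analyticity}\label{ap:analytic}

\begin{proof}[Proof of Lemma \ref{lem:analytic}]
Translate the point under consideration to the origin, and choose $\epsilon>0$ such that $f$ is analytic near the closed ball of radius $2\epsilon$. In \eqref{eq:integral}, the integral over $|y|<\epsilon$ extends holomorphically to small complex $x$, since the numerator is holomorphic in $x$ and uniformly $O(|y|^2)$. Up to a multiple of $f(x)$, the rest is a multiple of
\begin{align*}
\int_{|y-x|>\epsilon}f(y)\,|x-y|^{-d-2\g}\dd y.
\end{align*}
The part with $|y|>2\epsilon$ is analytic for small $x$, because $f$ is bounded and the kernel extends holomorphically with an integrable bound. The remaining shell is parameterized by $y=(2-s)x+s\epsilon\theta$ with $1\leq s\leq2$ and $|\theta|=1$, with Jacobian $(s\epsilon)^{d-1}(\epsilon-x\cdot\theta)$. In these coordinates the domain is fixed and compact, and the integrand is holomorphic for small complex $x$, uniformly in $(s,\theta)$. This part is therefore analytic as well.
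\end{proof}

\end{document}
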